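\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Bicausal Optimal Transport for Markov Chains\\
via the Pigeonhole Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Moulos on bicausal optimal
transport between finite Markov chains. The theorem identifies the transportation cost
through the Bellman equation and value iteration, and shows that optimal Markovian
couplings exist and are characterized by a one-step equation. Each step of value
iteration can be carried out with one of finitely many couplings, so one of them is used
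infinitely often. Deleting all the other steps can only lower the iterates, and this
shows at once that the iteration converges to the transportation cost and that the
recurring coupling is optimal. The same argument covers discounted and undiscounted
costs, finite or not, with no fixed point theorem and no exchange of a limit with a
minimum. We close with the case of minimum expected coupling time.
\end{abstract}

\section{Introduction}

Fix two transition matrices $P,P'$ on a finite set $S$, a cost
$c:S\times S\to[0,\infty)$, and a discount factor $\beta\in(0,1]$. For a pair of states
$z=(x,x')$, the ways of coupling one step of the two chains form the set
\[
U(z)=\bigl\{a\in\mathcal P(S\times S):\ a(\cdot,S)=P(x,\cdot),\
a(S,\cdot)=P'(x',\cdot)\bigr\},
\]
where $\mathcal P(S\times S)$ is the simplex of probability distributions on $S\times S$.

Write $Z_n=(X_n,X_n')$ for the coordinate process on $(S\times S)^\infty$. A law $\pi$
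for this process is a \emph{bicausal coupling} of the chains started at $z$ if $Z_0=z$
and if, given the joint past $Z_0,\dots,Z_n$, the states $X_{n+1}$ and $X'_{n+1}$ have
laws $P(X_n,\cdot)$ and $P'(X'_n,\cdot)$. The second requirement says that
\begin{equation}\label{eqn:bicausal}
\pi(Z_{n+1}\in\cdot\mid Z_0,\dots,Z_n)\in U(Z_n)
\quad\text{almost surely, for every } n\ge0.
\end{equation}
With $\Pi_{bc}(z)$ the set of these laws, the bicausal transportation cost is
\begin{equation}\label{eqn:transport}
W_{bc}(z)=\inf_{\pi\in\Pi_{bc}(z)}
\E^\pi\Bigl[\sum_{n=0}^\infty\beta^n c(Z_n)\Bigr]\in[0,\infty].
\end{equation}

Over a finite horizon, problems of this kind are solved by backward induction; see
\citet{pflug12} and \citet{backhoff17}. The infinite horizon
problem~\eqref{eqn:transport} was solved by \citet{moulos20}, whose main result is
Theorem~\ref{thm:main} below. His proof recasts~\eqref{eqn:transport} as a Markov
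decision process, of the type studied by \citet{blackwell65} if $\beta<1$ and by
\citet{strauch66} if $\beta=1$, and then applies five propositions of
\citet{bertsekas77}. \citet{calo24} rederive the discounted case, again with the help
of \citet{bertsekas77}, and relate it to bisimulation metrics. \citet{brugere23} study
a discounted cost over time-inhomogeneous Markovian couplings as a Banach fixed point
problem. More recently, \citet{calo26} rely on the theorem to fit parametric Markov
chains.

\paragraph{Motivation}
The main work in the theorem is to find one Markovian coupling that does as well as
every bicausal coupling. The shortest route we know of that includes $\beta=1$ is the
textbook argument for nonnegative costs. Versions of it appear in
\citet[Section~7.3]{puterman94}, \citet[Section~4.2]{hernandez96} and
\citet[Chapter~4]{bertsekas22}. After observing that the value iterates $V_k$ lie below
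the optimal cost, one
\begin{enumerate}
\item[(a)] exchanges a limit with a minimum, to show that $V_\infty=\lim_k V_k$ solves
the Bellman equation;
\item[(b)] shows that the minimum in that equation is attained, although $V_\infty$ may
take the value $\infty$;
\item[(c)] iterates the equation along a minimizer, to bound its cost by $V_\infty$.
\end{enumerate}
Steps (a) and (b) are justified by compactness and semicontinuity, or by finiteness of
the action sets.

In Section~\ref{sec:main} we replace (a)--(c) by one induction on the finite vectors
$V_k$, which uses only that the operators involved preserve order. The optimal coupling
is found first, and the Bellman equation is a one-line consequence. This induction is
our contribution. The theorem is Moulos's, and the remaining steps are standard
arguments, which we write out in full. Section~\ref{sec:time} deduces the second theorem
of \citet{moulos20}, on coupling in minimum expected time.

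\section{Markovian Couplings}\label{sec:markovian}

A \emph{Markovian coupling} is a transition matrix $Q$ on $S\times S$ with
$Q(z,\cdot)\in U(z)$ for every $z$. The Markov chain with matrix $Q$
satisfies~\eqref{eqn:bicausal} from every starting pair. Hence its cost, as a function
of that pair, satisfies
\begin{equation}\label{eqn:JQ}
J_Q:=\sum_{n=0}^\infty\beta^nQ^nc\ \ge\ W_{bc}.
\end{equation}
Inequalities and limits of functions are pointwise throughout, and $0\cdot\infty=0$. We
call $Q$ \emph{optimal} if $J_Q=W_{bc}$, that is, if it attains~\eqref{eqn:transport}
from every starting pair.

Each $U(z)$ is a polytope, and it is nonempty because it contains the product
distribution. We use one elementary fact about it: \emph{it has finitely many vertices,
and every real linear function on it attains its minimum at one of them.}\footnote{For
completeness, the vertices are those $a\in U(z)$ that share their support with no other
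element of $U(z)$, and the reader may take this as the definition. There are finitely
many. Let $a$ be a minimizer with smallest support, and suppose that $b\ne a$ in $U(z)$
has the same support. Then $a+t(b-a)\in U(z)$ for small $t$ of either sign, so the
objective is constant on this line. Increasing $t$ until an entry vanishes gives a
minimizer with smaller support, a contradiction.}
Call $Q$ a \emph{vertex coupling} if each row $Q(z,\cdot)$ is a vertex of $U(z)$. There
are only finitely many vertex couplings. Passing to vertices is a familiar device, used
for bisimilarity distances by \citet{chen12}.

\begin{example}
If $|S|=2$, then $U(z)$ is a segment or a point. Its vertices make the probability of
agreement after one step as large, or as small, as possible.
\end{example}

\begin{example}
Let $P=P'$ be the identity matrix, $c(x,x')=I\{x\ne x'\}$, and $\beta=1$. Neither chain
ever moves, so $W_{bc}$ is zero on the diagonal and infinite off it. A proof of the full
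theorem must therefore allow infinite costs.
\end{example}

\section{Bicausal Optimal Transport via the Pigeonhole Principle}\label{sec:main}

For $V:S\times S\to[0,\infty]$ and a Markovian coupling $Q$, put
\[
T_Q(V)=c+\beta QV,
\qquad
T(V)(z)=c(z)+\beta\inf_{a\in U(z)}\sum_{w\in S\times S}a(w)V(w).
\]
Both operators preserve order, $T(V)\le T_Q(V)$, and $T(V+t)=T(V)+\beta t$ for constants
$t\ge0$. Taking partial sums of the series~\eqref{eqn:JQ}, or splitting off its first
term, gives
\begin{equation}\label{eqn:series}
T_Q^n(0)\uparrow J_Q,
\qquad
T_Q(J_Q)=J_Q.
\end{equation}
\emph{Value iteration} is the sequence $V_0=0$, $V_{k+1}=T(V_k)$. Its terms are finite,
and $V_0\le V_1$ implies $V_k\le V_{k+1}$ for all $k$.

\begin{theorem}[{\citealp[Theorem~1]{moulos20}}]\label{thm:main}
Let $\beta\in(0,1]$.
\begin{enumerate}
\item $W_{bc}$ is the smallest solution $V:S\times S\to[0,\infty]$ of the Bellman
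equation $V=T(V)$. For $\beta<1$ it is the only finite solution.
\item $V_k\uparrow W_{bc}$. For $\beta<1$, moreover,
$\|V_k-W_{bc}\|_\infty\le\beta^k\|W_{bc}\|_\infty$.
\item Some Markovian coupling is optimal, and it can be taken to be a vertex coupling.
\item A Markovian coupling $Q$ is optimal exactly when $T_Q(W_{bc})=W_{bc}$.
\end{enumerate}
\end{theorem}

The word ``finite'' in part 1 is left implicit in the original statement. It is needed,
because the constant $\infty$ always solves the Bellman equation.

\begin{proof}
\emph{Step 1: $V_k\le W_{bc}$.}
Let $\pi\in\Pi_{bc}(z)$ and $0\le n<k$. By~\eqref{eqn:bicausal}, the conditional law of
$Z_{n+1}$ is a candidate in the infimum that defines $V_{k-n}(Z_n)$. Taking expectations,
\[
\E^\pi[V_{k-n}(Z_n)]\le\E^\pi[c(Z_n)]+\beta\,\E^\pi[V_{k-n-1}(Z_{n+1})].
\]
Multiply by $\beta^n$ and sum over $n<k$. The sum telescopes to
$V_k(z)\le\E^\pi\bigl[\sum_{n<k}\beta^nc(Z_n)\bigr]$, which is at most the cost of $\pi$.

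\medskip\noindent
\emph{Step 2: parts 2 and 3, except for the rate.}
Minimizing row by row, choose for each $k$ a vertex coupling $Q_k$ with
$V_{k+1}=T_{Q_k}(V_k)$. By the pigeonhole principle, one coupling $R$ is chosen at
infinitely many times $k_0<k_1<\cdots$. Then $T_R^n(0)\le V_{k_n}$ for all $n$. This is
clear for $n=0$, and if it holds for $n$, then
\[
T_R^{n+1}(0)\le T_R(V_{k_n})=V_{k_n+1}\le V_{k_{n+1}}.
\]
Together with Step 1 and~\eqref{eqn:JQ}, this gives
\begin{equation}\label{eqn:chain}
T_R^n(0)\ \le\ V_{k_n}\ \le\ W_{bc}\ \le\ J_R.
\end{equation}
By~\eqref{eqn:series} the left end increases to the right end. Hence $J_R=W_{bc}$ and
$V_k\uparrow W_{bc}$.

\medskip\noindent
\emph{Step 3: parts 4 and 1, and the rate.}
If $J_Q=W_{bc}$, then $T_Q(W_{bc})=W_{bc}$ by~\eqref{eqn:series}. Conversely, if
$T_Q(W_{bc})=W_{bc}$, then $T_Q^n(0)\le T_Q^n(W_{bc})=W_{bc}$ for all $n$, so
$J_Q\le W_{bc}$ and $Q$ is optimal. This is part 4.

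The function $W_{bc}$ solves the Bellman equation, since
\[
W_{bc}=T_R(W_{bc})\ge T(W_{bc})\ge T(V_k)=V_{k+1}\uparrow W_{bc}.
\]
Any solution $V$ satisfies $V=T^k(V)\ge T^k(0)=V_k$, and so $V\ge W_{bc}$. If $V$ is
finite, applying $T^k$ to $0\le V\le\|V\|_\infty$ gives
\[
V_k\le V\le V_k+\beta^k\|V\|_\infty.
\]
For $\beta<1$ this forces $V=\lim_kV_k=W_{bc}$. In that case
$W_{bc}\le\|c\|_\infty/(1-\beta)$ is itself a finite solution, and the last display with
$V=W_{bc}$ is the stated rate.
\end{proof}

Step 2 has two close antecedents. \citet{blackwell62} applies the pigeonhole principle to
the finitely many stationary policies of a decision process, along discount factors that
tend to one. \citet{bertsekas77} shows, under a compactness assumption, that limit points
of the minimizers chosen by value iteration are optimal, by proving that they attain the
minimum in the Bellman equation. So the optimality of $R$ is a known fact. What differs
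here is its derivation from~\eqref{eqn:chain}, in which no operator is applied to a limit
and no infinite objective is minimized. We have not seen this comparison in the
literature, although an argument so elementary may have been noticed before.

\section{Coupling in Minimum Expected Time}\label{sec:time}

Now let $P=P'$ be irreducible and aperiodic, $\beta=1$, and $c(x,x')=I\{x\ne x'\}$. The
cost of a pair of paths is the number of times at which they differ. Keeping the two
copies together after they first meet preserves bicausality, so $W_{bc}$ is the least
expected meeting time of a bicausal coupling. The first assertion below is Theorem~2 of
\citet{moulos20}. We prove it by a concavity argument of the kind used by
\citet{hartley80}, which also yields a rate of convergence, as in \citet{lincoln06}.

\begin{theorem}\label{thm:time}
Exactly one function $V:S\times S\to[0,\infty)$ vanishes on the diagonal and satisfies
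$V=T(V)$, namely $W_{bc}$. Moreover, with $M=\max\{1,\|W_{bc}\|_\infty\}$,
\[
0\le W_{bc}-V_k\le(1-1/M)^k\,W_{bc}\qquad\text{for all } k\ge1.
\]
\end{theorem}

\begin{proof}
Consider Doeblin's coupling, which runs the copies independently until they meet and
together afterwards. The product chain is finite and irreducible, so the meeting time has
finite mean. Thus $W_{bc}$ is finite and vanishes on the diagonal. It solves the Bellman
equation by Theorem~\ref{thm:main}.

Let $V$ be any function with these properties, and put $\rho=1-1/\max\{1,\|V\|_\infty\}$.
Then $c\ge(1-\rho)V$. For $\varepsilon\in[0,1]$ the definition of $T$ gives
\[
T\bigl((1-\varepsilon)V\bigr)=\varepsilon c+(1-\varepsilon)T(V)
\ge(1-\rho\varepsilon)V.
\]
Starting from $\varepsilon=1$, induction gives $(1-\rho^k)V\le V_k\le V$. Since $\rho<1$
and $V_k\uparrow W_{bc}$, we conclude that $V=W_{bc}$, and the same inequalities give the
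rate.
\end{proof}

\end{document}
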